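# The dominating set polytope of cacti and of graphs with circular or balanced blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchakour, Contenza, Lee and Mahjoub described the dominating set polytope of a cycle and left the case of cactus graphs open. We give a complete linear description of this polytope, in the node variables, for every connected graph each of whose blocks has a circular or a balanced closed neighborhood matrix. This class contains the cacti and the connected proper circular-arc and strongly chordal graphs. For cacti we also determine all facets other than those given by trivial and neighborhood inequalities. The system can be separated in polynomial time, and with a linear number of arithmetic operations on a cactus. As a consequence we disprove a conjecture of the same authors.

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with at least two nodes. We write $N[v]$ for the closed neighborhood of $v$, and $N[D]=\bigcup_{v\in D}N[v]$. A set $D\subseteq V$ is *dominating* if $N[D]=V$. The *dominating set polytope* $P_D(G)$ is the convex hull of the incidence vectors of these sets, and it is full dimensional. With the notation $x(A)=\sum_{v\in A}x(v)$, its integer points are the integer solutions of the *trivial* and *neighborhood inequalities*

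$$0\le x(v)\le 1\quad (v\in V),\tag{1.1}$$
$$x(N[v])\ge 1\quad (v\in V).\tag{1.2}$$

Optimizing over $P_D(G)$ is NP-hard in general, and few complete descriptions are known. Inequalities (1.1) and (1.2) suffice for strongly chordal graphs, whose closed neighborhood matrices are totally balanced [9,10]. For cycles, Bouchakour and Mahjoub proved the following.

**Theorem 1.1** ([7]). *If $C$ is a cycle on $n\ge4$ nodes and $3\nmid n$, then $x(C)\ge\lceil n/3\rceil$ defines a facet of $P_D(C)$.*

Bouchakour, Contenza, Lee and Mahjoub [6, Theorem 3.1] completed the description for cycles with one further family. Bianchi, Nasini, Tolomei and Torres [5] extended it to proper circular-arc graphs, and more generally to covering polyhedra of circular matrices.

The goal set in [6,7] was the class of *cacti*, the connected graphs whose blocks are edges and cycles. In [7] this case is reduced to cycles with pendant 5-cycles, and [6] ends with a conjecture on the latter graphs. Baïou and Barahona [3] gave an extended formulation for cacti. In the node variables, Aprile and Ferrarini [1] recently treated the graphs obtained by subdividing once every edge of a cactus whose cycles are triangles. They note that the facial structure for general cacti is still poorly understood.

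We solve the problem for all cacti, within a larger class. Call a graph *circular* if its nodes have a cyclic order in which every closed neighborhood is an interval. Call it *balanced* if its closed neighborhood matrix has no square submatrix of odd order with exactly two ones per row and column. Let $\mathcal K$ be the class of connected graphs each of whose blocks is circular or balanced. It contains the connected graphs of all the classes above. Our results are as follows.

- For $G\in\mathcal K$, the polytope $P_D(G)$ is given by (1.1), (1.2) and one explicit family, the *tree inequalities* (Theorem 3.1).
- For a cactus, the facets not given by (1.1) or (1.2) are exactly those given by the tree inequalities that meet certain local conditions (Theorem 4.2).
- The system can be separated in polynomial time on $\mathcal K$, and with $O(|V|)$ arithmetic operations on cacti (Theorem 5.1).

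Several ingredients come from earlier work. Slicing a circular covering problem by the value of $x(V)$ goes back to Bartholdi, Orlin and Ratliff [4]. The use of negative circuits to pass between two slices is taken from Eisenbrand, Oriolo, Stauffer and Ventura [8] and from [5]. We extend this method to a problem in which nodes may be left undominated, and obtain a version of the row family inequalities of [2]. Tree inequalities combine these by iterating the composition rule of [7]. Decompositions at cut nodes are used in both [3] and [7].

Section 2 introduces the inequalities and treats a single block. Section 3 proves the description, Section 4 finds the facets for cacti, and Section 5 deals with separation. The conjecture of [6] is disproved in Section 6.

We close this section with some notation. A *block* is a bridge or a maximal 2-connected subgraph, and is identified with its node set. The set of cut nodes of $G$ in a block $B$ is $U_B$. The *block tree* has the nodes and the blocks of $G$ as its vertices, each block being joined to the nodes it contains. We put $t^+=\max\{t,0\}$.

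## 2. Valid inequalities and structural properties

### 2.1. Patterns and tree inequalities

Let $H$ be a graph with node set $V_H$, and let $U\subseteq V_H$. Let $Q(H,U)$ be the convex hull of the nonnegative integer vectors $(x,y)\in\mathbb R^{V_H}\times\mathbb R^U$ that satisfy the *row inequalities*

$$s(v):=x(N[v])+y(v)-1\ge0\quad(v\in V_H).\tag{2.1}$$

Here neighborhoods are taken in $H$, and $y(v)=0$ for $v\notin U$. This polyhedron is full dimensional and closed under increasing coordinates. It can be viewed as a face of $Q(H,V_H)$.

A *pattern* of $H$ is a pair $(F,p)$, where $F\subseteq V_H$ and $|F|=pk+r$ for integers $k\ge1$ and $1\le r<p$. Put

$$d(v)=|N[v]\cap F|,\qquad a(v)=r+(d(v)-p)^+,\qquad \alpha=r(k+1).$$

Note that $\alpha\le|F|$. The *pattern inequality* is

$$a^{\mathrm T}x+y(F)\ge\alpha.\tag{2.2}$$

**Lemma 2.1.** *Inequality (2.2) is valid for $Q(H,U)$.*

**Proof.** Consider an integer point. If $x(V_H)\ge k+1$, the inequality is clear. Otherwise, summing (2.1) over $F$ gives $d^{\mathrm T}x+y(F)\ge|F|$. As $a(v)\ge d(v)-(p-r)$, the left side of (2.2) is at least $|F|-(p-r)k=\alpha$. $\square$

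A *pattern tree* of $G$ consists of a nonempty set $\mathcal B$ of blocks and a pattern $(F_B,p_B)$ of each $B\in\mathcal B$, such that the intersection graph of the sets $F_B$ is connected. Let $a_B$ and $\alpha_B$ be the data of the pattern of $B$, and put

$$S=\bigcup_{B\in\mathcal B}B,\qquad F=\bigcup_{B\in\mathcal B}F_B.$$

The associated *tree inequality* is

$$x(S\cup N[F])+\sum_{B\in\mathcal B}\sum_{v\in B}(a_B(v)-1)\,x(v)\ \ge\ 1+\sum_{B\in\mathcal B}(\alpha_B-1).\tag{2.3}$$

For $u\in F$, let $m(u)$ be the number of blocks of $\mathcal B$ containing $u$, and let $L_u=N[u]\setminus S$. Since the sets $F_B$ determine a subtree of the block tree, the following facts hold.

- A node common to two blocks $B,B'\in\mathcal B$ lies in $F_B\cap F_{B'}$, and $\sum_{u\in F}(m(u)-1)=|\mathcal B|-1$.
- Each component of $G-S$ is adjacent to exactly one node of $S$.
- The sets $L_u$ are disjoint, and $L_u$ consists of the neighbors of $u$ in the blocks at $u$ that are not in $\mathcal B$.

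Hence, for arbitrary vectors $y_B\in\mathbb R^B$, the left side of (2.3) minus its right side equals

$$\sum_{B\in\mathcal B}\bigl(a_B^{\mathrm T}x+y_B(F_B)-\alpha_B\bigr)+\sum_{u\in F}\beta(u),\tag{2.4}$$

where

$$\beta(u)=(m(u)-1)(1-x(u))+x(L_u)-\sum_{B\in\mathcal B,\ B\ni u}y_B(u).$$

**Lemma 2.2.** *Inequality (2.3) is valid for $P_D(G)$. A dominating set that satisfies it with equality has at most one node in $L_u\cup\{u\}$, for each $u\in F$.*

**Proof.** Let $x$ be the incidence vector of a dominating set $D$, and $y_B$ that of $B\setminus N[D\cap B]$. The terms of the first sum in (2.4) are nonnegative by Lemma 2.1. If $u\in D$, then $\beta(u)=x(L_u)$. If $u\notin D$, then $\beta(u)+1$ equals $x(L_u)$ plus the number of blocks of $\mathcal B$ at $u$ that contain a neighbor of $u$ in $D$. So $\beta(u)\ge0$ in both cases, and $\beta(u)=0$ gives the second assertion. $\square$

### 2.2. Structural properties of a block

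**Lemma 2.3.** *If $(x,y)\in Q(H,U)$ and $x\le\mathbf 1$, there is a random set $D\subseteq V_H$ with $\Pr[v\in D]=x(v)$ and $\Pr[v\notin N[D]]\le y(v)$ for all $v$. In particular, the point stays in $Q(H,U)$ when a coordinate $y(v)$, $v\in U$, is replaced by $1-x(v)$.*

**Proof.** Write $(x,y)$ as the mean of a random integer point $(X,Y)$ of $Q(H,U)$. The support of $X$ contains $v$ with probability at most $x(v)$, and fails to dominate $v$ with probability at most $y(v)$. Add each node independently with a suitable probability to obtain $D$. The last statement follows from $\Pr[v\notin N[D]]\le1-x(v)$. $\square$

A family of patterns is *sufficient for $(H,U)$* if its inequalities, the row inequalities and nonnegativity define $Q(H,U)$. A family that is sufficient for $U=V_H$ is sufficient for every $U$.

If $M$ is a balanced matrix, then $\{z\ge0:Mz\ge\mathbf 1\}$ is integral [10]. Appending unit columns preserves balancedness. So the empty family is sufficient when $H$ is balanced.

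Now let $H$ be circular, with nodes $1,\dots,n$ in cyclic order. We extend node vectors periodically to $\mathbb Z$ and write $x(l,h]=\sum_{l<j\le h}x(j)$, which is $0$ if $h\le l$. Each $N[v]$ is represented by an integer interval $(l,h]$, fixed up to translation by multiples of $n$.

**Lemma 2.4.** *Let $H$ be circular. If $(x,y)\ge0$ satisfies (2.1) and $x(V_H)$ is an integer, then $(x,y)\in Q(H,V_H)$.*

**Proof.** Choose $\pi:\mathbb Z\to\mathbb R$ with $\pi(j)-\pi(j-1)=x(j)$. For $\theta$ uniform in $[0,1)$, put
$$X(j)=\lfloor\pi(j)+\theta\rfloor-\lfloor\pi(j-1)+\theta\rfloor.$$
This vector has period $n$ and mean $x$. Moreover, $X(N[v])$ is always the floor or the ceiling of $x(N[v])$. Hence $Y(v)=(1-X(N[v]))^+$ has mean $(1-x(N[v]))^+\le y(v)$. $\square$

On a cycle $C$ with $n\ge4$ nodes we single out two kinds of patterns. The *rank pattern* is $(C,3)$, and exists when $3\nmid n$. An *odd pattern* is a pattern $(F,2)$ such that no two consecutive nodes lie outside $F$ and no four consecutive nodes lie in $F$.

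**Theorem 2.5.** *If $H$ is circular, the family of all patterns is sufficient for $(H,U)$. If $H$ is a cycle on at least four nodes, the rank pattern and the odd patterns are sufficient.*

**Proof.** We may take $U=V_H$. Let $(x,y)\ge0$ satisfy (2.1) and lie outside $Q(H,V_H)$. We look for a violated pattern inequality. By Lemma 2.4, $x(V_H)=k+1-\mu$ with $k\ge0$ an integer and $0<\mu<1$.

Form a directed multigraph $\mathcal D$ on $\mathbb Z_n$ with the following arcs, for each $j$ and each node $v$ with interval $(l,h]$.

| Arc | Length | Cost |
|---|---|---|
| forward step $j-1\to j$ | $1$ | $0$ |
| backward step $j\to j-1$ | $-1$ | $x(j)$ |
| forward jump of $v$, $l\to h$ | $h-l$ | $y(v)-\mu$ |
| backward jump of $v$, $h\to l$ | $l-h$ | $s(v)+\mu$ |

The two steps *pass* the node $j$, and the two jumps pass the nodes of $N[v]$. A closed walk has length $pn$ for an integer $p$. For each node, its forward passes minus its backward passes number $p$. The *weight* of an arc is its cost plus $\mu k/n$ times its length, so the closed walk has weight equal to its cost plus $p\mu k$. A *circuit* is a closed walk without repeated vertices.

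**Claim 1.** $\mathcal D$ has a circuit of negative weight.

**Proof of Claim 1.** Otherwise there is a function $\rho$ on $\mathbb Z_n$ such that $\rho(\text{tail})-\rho(\text{head})$ is at most the weight of each arc. Put $\xi(j)=\rho(j)-\rho(j-1)+\mu k/n$. Then

$$\xi(V_H)=\mu k,\qquad 0\le\xi\le x,\qquad \mu-y(v)\le\xi(N[v])\le\mu+s(v).$$

The vectors $x'=\xi/\mu$ and $x''=(x-\xi)/(1-\mu)$ have coordinate sums $k$ and $k+1$. Put $y'(v)=(1-x'(N[v]))^+$ and define $y''$ likewise. Both $(x',y')$ and $(x'',y'')$ lie in $Q(H,V_H)$ by Lemma 2.4. Moreover, $\mu y'(v)+(1-\mu)y''(v)$ is the largest of
$$0,\qquad \mu-\xi(N[v]),\qquad 1-\mu-x(N[v])+\xi(N[v]),\qquad 1-x(N[v]),$$
and each of these is at most $y(v)$. So $(x,y)\in Q(H,V_H)$, a contradiction.

Choose a negative closed walk $\Omega$ with as few jumps as possible. Since closed walks decompose into circuits, we may take $\Omega$ to be a circuit.

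**Claim 2.** $\Omega$ has a forward jump and no backward jump.

**Proof of Claim 2.** Suppose it has no forward jump. Its cost is then nonnegative, so $p<0$. Since $s(v)+\mu\ge\mu(s(v)+1)\ge\mu x(N[v])$, every backward arc costs at least $\mu$ times the $x$-value of the nodes it passes. The total cost is therefore at least $|p|\mu x(V_H)\ge|p|\mu k$, which is impossible.

Suppose now that both kinds of jumps occur. Then some forward jump $l\to h$, of a node $v$, is followed after steps only by a backward jump $h'\to l'$, of a node $v'$. Here we lift this part of $\Omega$ to $\mathbb Z$. Its cost is at least $y(v)+x(h',h]+s(v')\ge0$. Replace it by the steps leading directly from $l$ to $l'$, which have the same total length and cost $x(l',l]$. If $l'\ge l$, this cost is zero. If $l'<l$, then
$$y(v)+x(h',h]+s(v')\ \ge\ y(v)+x(l',h]-1\ =\ x(l',l]+s(v)\ \ge\ x(l',l].$$
We obtain a negative closed walk with fewer jumps, a contradiction.

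**Claim 3.** Consider any negative circuit of length $pn$ without backward jumps, and let $F$ be the set of nodes whose jumps it uses. Then $(F,p)$ is a pattern whose inequality is violated.

**Proof of Claim 3.** Let $f^+(j),f^-(j)\in\{0,1\}$ count the forward and backward steps of the circuit that pass $j$. Then
$$d(j)+f^+(j)-f^-(j)=p,\tag{2.5}$$
so $f^-(j)\ge(d(j)-p)^+$. Put $r=|F|-pk$. Negativity gives
$$\tau:=y(F)+\sum_j(d(j)-p)^+x(j)<\mu r.$$
Hence $r\ge1$. Summing (2.1) over $F$ gives $\tau\ge|F|-p\,x(V_H)=r-p(1-\mu)$, and so $r<p$. If $k=0$, then $y(v)\ge1-x(V_H)=\mu$ for all $v$, which would give $\tau\ge\mu r$. Thus $k\ge1$ and $(F,p)$ is a pattern. Finally,
$$a^{\mathrm T}x+y(F)=r(k+1-\mu)+\tau<\alpha.$$

This proves the claim and the first assertion of the theorem.

Let $H$ now be a cycle, so that the forward jump of $v$ is $v-2\to v+1$, and consider the pattern given by $\Omega$. If $f^+(j)=1$, then $j-1,j+1\notin F$, because their jumps enter $j$ and leave $j-1$, respectively. By (2.5) this forces $p=2$ and $j\in F$.

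Consequently, if $p\ge3$, then $f^+=0$, and (2.5) gives $p=3$ and $F=V_H$. If $p=2$, every $j\notin F$ has $f^+(j)=0$, so both its neighbors lie in $F$. If moreover $j-1,j,j+1,j+2\in F$, then $f^-(j+1)=1$. This step and the jump of $j-1$ would both enter $j$. So $(F,2)$ is an odd pattern. $\square$

## 3. The polytope $P_D(G)$ on the class $\mathcal K$

**Theorem 3.1.** *If $G\in\mathcal K$, then $P_D(G)$ is defined by (1.1), (1.2) and the tree inequalities (2.3). More precisely, if $\mathcal P_B$ is a sufficient family for $(B,U_B)$ for each block $B$, only pattern trees built from these families are needed.*

**Proof.** Sufficient families exist by Section 2.2, and validity is Lemma 2.2. Let $x$ satisfy the stated inequalities. If $G$ is a single block, then $x\in Q(G,\emptyset)$, and Lemma 2.3 gives $x\in P_D(G)$.

Otherwise, root the block tree at a cut node $u_0$. The parent of a block is called its *top*. The *system of $B$* consists of its row inequalities and the inequalities of $\mathcal P_B$.

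We define vectors $y_B$ and numbers $z_B$ from the leaves upwards. Informally, $z_B$ measures how much $B$ can contribute to dominating its top. For a node $u$, let $q(u)$ be the sum of $z_{B'}$ over its child blocks $B'$. Call $u$ *saturated* if it is a cut node and $x(u)+q(u)\ge1$. For a block $B$ with top $t$, proceed as follows.

- For $u\in B\setminus\{t\}$, put $y_B(u)=|B|+1$ if $u$ is saturated, and $y_B(u)=q(u)$ otherwise.
- Let $y_B(t)$ be the least nonnegative value for which all inequalities of the system of $B$ that contain $y(t)$ hold. If it is positive, choose one of them that is tight, and call it the *witness* of $B$.
- Put $z_B=1-x(t)-y_B(t)$.

Note that $y_B$ vanishes outside $U_B$. As long as $y_B\ge0$, a tight or violated inequality of the system contains no variable $y(u)$ with $u\ne t$ saturated.

Let $u$ be unsaturated, and suppose that $z_{B'}\ge0$ for all blocks $B'$ below $u$. Every child $B'$ of $u$ then has $z_{B'}\le q(u)<1-x(u)$, and so has a witness. If the witness is the row inequality of $u$, then $z_{B'}=x(N[u]\cap B')-x(u)$.

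To *expand* $u$, add to a set $\mathcal B$ every child $B'$ of $u$ whose witness is a pattern inequality, together with that pattern. Then expand recursively the nodes of $F_{B'}\setminus\{u\}$, which are all unsaturated.

In a pattern tree built in this way, substitute $y_{B'}(u)=1-x(u)-z_{B'}$ for the children of an expanded node $u$ in the definition of $\beta(u)$. If $B$ is the parent block of $u$, this gives

$$\beta(u)=\begin{cases}0&\text{if }B\in\mathcal B,\\ x(N[u]\cap B)+q(u)-1&\text{if }B\notin\mathcal B.\end{cases}\tag{3.1}$$

For $u=u_0$, the second line holds with $B$ replaced by $\{u_0\}$.

**Claim.** For every block $B$ we have $(x|_B,y_B)\in Q(B,U_B)$ and $z_B\ge0$. Moreover, $u_0$ is saturated.

**Proof of the claim.** Assume the first statement for the blocks below $B$, so that $y_B\ge0$.

Suppose that the inequality of a pattern $(F_B,p_B)\in\mathcal P_B$ is violated. Then $F_B$ contains neither the top of $B$ nor a saturated node. Start with $\mathcal B=\{B\}$ and expand all nodes of $F_B$. By (3.1) and the tightness of witnesses, the only nonzero term in (2.4) is the negative term of $B$. So a tree inequality is violated, a contradiction.

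Suppose that the row inequality of some $u\in B$ is violated. Then $u$ is unsaturated, it is not the top, and $x(N[u]\cap B)+q(u)<1$. Start with $\mathcal B=\emptyset$ and expand $u$. If no block is added, the last inequality reads $x(N[u])<1$. Otherwise the only nonzero term in (2.4) is $\beta(u)<0$. Both cases are impossible.

As $\mathcal P_B$ is sufficient, $(x|_B,y_B)\in Q(B,U_B)$. Lemma 2.3 and the minimality of $y_B(t)$ give $z_B\ge0$. Finally, if $u_0$ were unsaturated, expanding it would give the same contradiction as a violated row. This proves the claim.

For each block $B$, take a random set $D_B\subseteq B$ as in Lemma 2.3. The *state* of a node $u\in B$ in $B$ is

- *in*, if $u\in D_B$;
- *dom*, if $u\in N[D_B]\setminus D_B$;
- *und*, otherwise.

The state *dom* has probability at least $1-x(u)-y_B(u)$. This bound equals $z_B$ if $u$ is the top of $B$, and $1-x(u)-q(u)$ if $u$ is another unsaturated node of $B$. So every node $u$, saturated or not, satisfies
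$$x(u)+\sum_{B\ni u}\Pr[u\text{ has state dom in }B]\ge1.$$

The states of $u$ in its blocks therefore admit a joint distribution, with the given marginals, under which either all of them are *in*, or none is *in* and at least one is *dom*. Indeed, use one event of probability $x(u)$ for *in*, and cover its complement by events having the required probabilities for *dom*.

Now sample along the block tree. First draw the states of $u_0$. Draw each $D_B$ conditionally on the state of its top in $B$. For every other node $u$ of $B$, draw its states in its child blocks conditionally on its state in $B$. By induction, all these objects have the prescribed distributions. The sets $D_B$ agree on cut nodes, and their union is a dominating set that contains each $v$ with probability $x(v)$. Hence $x\in P_D(G)$. $\square$

## 4. Facets on a cactus

### 4.1. Essential patterns

Let $C$ be a cycle on $n\ge4$ nodes and let $U\subseteq C$. If $n=3k+r$ with $r\in\{1,2\}$, the rank pattern gives

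$$r\,x(C)+y(U)\ge r(k+1).\tag{4.1}$$

For $r=2$, let $A_U$ be the graph on $U$ in which two nodes are adjacent if both paths of $C$ between them have length $1$ modulo $3$. The rank pattern is *essential for $U$* if $r=1$, or if $r=2$ and every component of $A_U$ contains an odd cycle.

Consider next an odd pattern $(F,2)$. The nodes outside $F$ are its *gaps*. The components induced by $F$ are its *runs*, and an *$i$-run* is a run with $i\in\{1,2,3\}$ nodes. Let $Z$ be the set of nodes that form 1-runs, and $W$ the set of middle nodes of 3-runs. The pattern inequality is

$$x(C)+x(W)+y(F)\ge\frac{|F|+1}{2}.\tag{4.2}$$

Deleting the runs of odd size leaves paths, called *sectors*. Each has the form
$$g_0,\ b_1,b_1',\ g_1,\ \dots,\ b_h,b_h',\ g_h\qquad(h\ge0),$$
where the $g_i$ are gaps and the $\{b_i,b_i'\}$ are 2-runs. The odd pattern is *essential for $U$* if the following hold.

**(a)** For each $z\in Z$ and each of the two directions, number the adjoining sector starting next to $z$. Then there is an index $j\ge0$ with $g_j\in U$ and $b_1,\dots,b_j\notin U$.

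**(b)** If there is only one run of odd size, some gap lies in $U$.

**Lemma 4.1.** *The essential patterns form a sufficient family for $(C,U)$, and each defines a facet of $Q(C,U)$.*

**Proof.** We examine the patterns of Theorem 2.5. For each, let $c^{\mathrm T}x+e^{\mathrm T}y=\gamma$ be an arbitrary equation that holds on the face it defines.

**Claim 1.** Inequality (4.1) defines a facet if and only if the rank pattern is essential.

**Proof of Claim 1.** By the proof of Lemma 2.1, the tight integer points are of two kinds. Either $x(C)=k+1$ and $y=0$, or $x(C)=k$ and all rows are tight. The vectors $y$ of the second kind are exactly the incidence vectors of those $r$-subsets of $U$ whose complement in $C$ splits into three-node paths.

By Theorem 1.1, the first kind forces $c=\lambda r\mathbf 1$ and $\gamma=\lambda r(k+1)$ for some $\lambda$. For $r=1$, the second kind gives $e(u)=\lambda$ for all $u\in U$. For $r=2$, it gives exactly the equations $e(u)+e(v)=2\lambda$ for the edges $uv$ of $A_U$. These determine $e$ if and only if no component of $A_U$ is bipartite.

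**Claim 2.** If an odd pattern is not essential and defines a facet, that facet is also defined by (4.1).

**Proof of Claim 2.** If (b) fails, then $U\subseteq F$, $3\nmid n$ and $(|F|+1)/2=\lceil n/3\rceil$. So (4.2) is the sum of (4.1) divided by $r$ and a nonnegative combination of nonnegativity constraints, and the claim follows.

Suppose that (b) holds and (a) fails at $z$. Then there is a path
$$K=(z,g_0,b_1,b'_1,\dots,g_h,z')$$
with no gap in $U$, for which one of three cases occurs:

1. $z'\in U$ lies in a 2-run. Put $\varepsilon=y(z')$.
2. $z'$ is an end of a 3-run with middle node $w$. Put $\varepsilon=x(w)$.
3. $z'\in Z\setminus\{z\}$. Put $\varepsilon=0$.

Since $d$ equals $1$ on $Z$, $3$ on $W$ and $2$ elsewhere, equality in (4.2) is equivalent to
$$s(F)+x(Z)+x(W)+y(F)=1.\tag{4.3}$$
The sets $N[g_i]$ partition $K$, so $x(K)\ge h+1$. Summing the $2h+2$ rows of $F\cap K$ gives
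$$s(F\cap K)+x(z)+x(z')\ \ge\ 2\,(x(K)-h-1)+\varepsilon.\tag{4.4}$$

Consider a tight integer point. In cases 1 and 2, suppose $\varepsilon\ge1$. Then (4.3) gives $s(F)=x(z)=0$, and $s(z')=0$ gives $x(z')=0$. This contradicts (4.4), so $\varepsilon=0$ on the face. In case 3, the left side of (4.4) is at most $1$. Hence $x(K)=h+1$, and $s(g_0)=0$ on the face. None of these equations is a multiple of (4.2), so the face is not a facet.

**Claim 3.** An essential odd pattern defines a facet.

**Proof of Claim 3.** Let $u_1,\dots,u_f$ be the nodes of $F$ in cyclic order, and call the pairs $\ell_i=\{u_i,u_{i+1}\}$ *links*. A node $v\notin Z\cup W$ *represents* the link $N[v]\cap F$. A link that is a 2-run has two representatives, and every other link has one.

A *layout* consists of a set $X\subseteq F$ and a selection of links, of one of two types.

- $X=\emptyset$, and $\ell_i,\ell_{i+2},\dots,\ell_{i+f-1}$ are selected for some $i$. These links cover $u_i$ twice and every other node of $F$ once.
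- The selected links partition $F\setminus X$, and one variable is set to $1$. This is $y(u)$ with $X=\{u\}\subseteq F\cap U$, or $x(z)$ with $X=\{z\}\subseteq Z$, or $x(w)$ with $w\in W$ and $X=N[w]$.

In addition, set $x=1$ on one representative of each selected link and $y=1$ on the gaps in $U$. Set all other variables to zero. The resulting point satisfies (4.2) with equality. It is feasible provided that the gaps outside $U$ are dominated. We show that this can always be arranged.

A *chain* is a maximal subpath of a sector that begins and ends with a gap and whose 2-runs are all selected. A gap is *safe* if it lies in $U$, or represents a selected link, or is adjacent to a node of a 3-run that represents a selected link. If a chain has a safe gap, choose in each of its 2-runs the node farther from that gap. This dominates all its other gaps.

Suppose a chain has no safe gap, and let $u$ be the node just beyond one of its ends. If $u\notin X$, the link at $u$ leading away from the chain is selected. Then $u$ is not in a 2-run, by maximality, nor in a 3-run, as the end gap is unsafe. So the nodes beyond both ends lie in $X\cup Z$.

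If one of them is $z\in Z$, apply (a) in the direction of the chain. The chain cannot reach $g_j$, so the node beyond its other end is some $b_i$ with $i\le j$. Then $b_i\in X$, and hence $b_i\in U$, contrary to (a). If neither lies in $Z$, they are distinct nodes of $X$. Then $X$ is a 3-run and the chain is $C\setminus X$, contrary to (b). Thus every layout yields a feasible tight point.

Next consider a 2-run $\{b_i,b'_i\}$. If its chain has a safe gap on each side of it, either representative may be used, and so $c(b_i)=c(b_i')$. The layout covering $b'_i$ twice has the chain $g_0,\dots,g_i$, in which $g_i$ is safe. This chain has a second safe gap if the sector is preceded by a 3-run, or if $g_j\in U$ for some $j<i$. Otherwise (a) gives $g_j\in U$ for some $j\ge i$. The layout covering $b_i$ twice then has the safe gaps $g_{i-1}$ and $g_j$ in one chain.

Hence $c$ induces a function on links. Comparing the layouts that cover $u_i$ twice and $u_{i+2}$ twice gives $c(\ell_i)=c(\ell_{i+1})$. Call the common value $\lambda$, so that $\gamma=\lambda(f+1)/2$. Layouts of the second type give $e=\lambda$ on $F\cap U$, $c=\lambda$ on $Z$, and $c=2\lambda$ on $W$. Finally, $e=0$ on the gaps in $U$, since their $y$-variables can be increased freely. This proves Claim 3.

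The lemma follows from the three claims and Theorem 2.5. $\square$

### 4.2. Essential trees

A pattern tree of a cactus is *essential* if each $B\in\mathcal B$ is a cycle on at least four nodes whose pattern is essential for $U_B$, and no node $u\in F$

(i) is adjacent to a node of degree one,

(ii) lies in a triangle that has a node of degree two, or

(iii) is the only cut node of a 4-cycle not in $\mathcal B$.

**Theorem 4.2.** *Let $G$ be a cactus. The inequality of every essential pattern tree defines a facet of $P_D(G)$. Conversely, every facet not defined by (1.1) or (1.2) arises in this way.*

**Proof.** Edges and triangles are balanced. By Theorem 3.1 and Lemma 4.1, a facet as in the second statement comes from a tree of essential patterns. Let $D$ be a dominating set on this facet and let $u\in F$. By Lemma 2.2, $D$ has at most one node in $L_u\cup\{u\}$.

If (i) or (ii) occurs, some $v$ has $N[v]\subseteq L_u\cup\{u\}$, so $x(N[v])=1$ on the facet. If (iii) occurs, $D$ must contain the node $v$ opposite to $u$ on the 4-cycle, so $x(v)=1$ on the facet. Neither equation is a multiple of (2.3). Hence the tree is essential.

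Now take an essential tree. Let $F^*$ be the set of cut nodes in $F$, and put $R=V\setminus(S\cup N[F])$. As (i) and (ii) do not occur, every node of a set $L_u$ has a neighbor outside $N[u]$, and this neighbor lies in $R$. Every gap that is a cut node also has a neighbor in $R$.

For $B\in\mathcal B$, call $D_B\subseteq B$ *tight* if the incidence vectors of $D_B$ and $B\setminus N[D_B]$ form a point of the facet of $Q(B,U_B)$ defined by the pattern of $B$. Any integer point of this facet agrees, on all variables with a positive coefficient, with the point obtained from the support of its $x$-part. Lemma 4.1 therefore gives:

(∗) An equation in the variables $x(v)$, $v\in B$, and $y(u)$, $u\in B\cap F^*$, that holds for all tight sets is a multiple of the pattern equation.

In particular, each node of $B$ lies in some tight set. Each $u\in B\cap F^*$ takes all three states *in*, *dom*, *und*, because none of the equations $x(u)=0$, $x(u)+y(u)=1$, $y(u)=0$ is such a multiple.

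The *suppliers* of $u\in F^*$ are the blocks of $\mathcal B$ containing $u$ and the nodes of $L_u$. There are at least two. An *assembly* is the union of $R$, tight sets $D_B$ for $B\in\mathcal B$, and subsets of the sets $L_u$, such that one of the following holds at each $u\in F^*$.

- The state of $u$ is *in* for all its blocks in $\mathcal B$, and no node of $L_u$ is chosen.
- Exactly one supplier is active, meaning a chosen node or a block giving state *dom*. All other blocks of $\mathcal B$ at $u$ give state *und*.

Assemblies are dominating sets, and by (2.4) they satisfy (2.3) with equality. Working outwards in the block tree, any one tight set, or any admissible choice at one node of $F^*$, extends to an assembly.

Let $c^{\mathrm T}x=\gamma$ hold on the face defined by (2.3).

**Claim 1.** $c(v)=0$ for all $v\in R$.

**Proof of Claim 1.** It suffices to find an assembly $D$ such that $D\setminus\{v\}$ is dominating. Let $u\in S$ be the node adjacent to the component of $G-S$ containing $v$. If $u\notin F$, take $D\ni u$. If $u\in F$ and $v$ has at most one neighbor in $L_u$, take $D$ containing that neighbor, if there is one. In both cases $D$ contains all neighbors of $v$.

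Otherwise, as $G$ is a cactus, $v$ has exactly two neighbors $v',v''$ in $L_u$, and $u,v',v,v''$ form a block. Since (iii) does not occur, one of $v,v',v''$ has a neighbor outside this block, which lies in $R$. If $v$ has one, take $D\ni u$. If, say, $v''$ has one, take $D\ni v'$.

**Claim 2.** On $S\cup N[F]$, the vector $c$ is a multiple of the coefficient vector of (2.3).

**Proof of Claim 2.** For $u\in F^*$ and $B\in\mathcal B$ containing $u$, let $K_{B,u}$ be the component of $G-u$ containing $B\setminus\{u\}$. Two assemblies that give $u$ the same state $\sigma$ in $B$ can exchange their parts in $K_{B,u}$. So $c(D\cap K_{B,u})$ is a number $\omega^\sigma_{B,u}$ that does not otherwise depend on the assembly $D$.

Put $\lambda_u=\gamma-\sum_B\omega^{\rm und}_{B,u}$, summing over the blocks of $\mathcal B$ at $u$. The admissible choices at $u$ give

$$c(v)=\lambda_u\ \ (v\in L_u),\qquad \omega^{\rm dom}_{B,u}-\omega^{\rm und}_{B,u}=\lambda_u,\qquad c(u)=\lambda_u+\sum_B\bigl(\omega^{\rm und}_{B,u}-\omega^{\rm in}_{B,u}\bigr).\tag{4.5}$$

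Fix $B\in\mathcal B$. The part of an assembly outside $K_{B,u}$ has weight $\gamma-\omega^\sigma_{B,u}$. For $u\in B\cap F^*$ these parts are disjoint, and the rest of the assembly lies in $(B\setminus F^*)\cup R$. Hence
$$\sum_{v\in B\setminus F^*}c(v)x(v)+\sum_{u\in B\cap F^*}\Bigl(\bigl(\omega^{\rm dom}_{B,u}-\omega^{\rm in}_{B,u}\bigr)x(u)+\lambda_u\,y(u)\Bigr)$$
is constant over the tight sets of $B$.

By (∗), there is a number $\lambda_B$ with $c(v)=\lambda_Ba_B(v)$ on $B\setminus F^*$, and with
$$\lambda_u=\lambda_B,\qquad \omega^{\rm dom}_{B,u}-\omega^{\rm in}_{B,u}=\lambda_Ba_B(u)\qquad(u\in B\cap F^*).$$
By connectivity, all $\lambda_B$ have a common value $\lambda$. Then (4.5) gives $c=\lambda$ on each $L_u$, and $c(u)=\lambda\bigl(1+\sum_B(a_B(u)-1)\bigr)$ on $F^*$. This proves Claim 2.

The face is nonempty, so the two claims show that it is a facet. $\square$

When $G$ is a cycle on at least four nodes, $U_B=\emptyset$. The essential odd patterns are then those with no 1-run and at least three 3-runs. Theorem 4.2 thus specializes to Theorems 2.1 and 3.1 of [6].

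## 5. Separation and algorithmic consequences

**Theorem 5.1.** *For $G\in\mathcal K$, the system (1.1), (1.2), (2.3) can be separated in polynomial time. For a cactus, $O(|V|)$ arithmetic operations suffice.*

**Proof.** Check (1.1) and (1.2), and then follow the proof of Theorem 3.1. The first failure of its claim produces a violated inequality by expansion. If there is no failure, then $x\in P_D(G)$.

For a block $B$ with top $t$, two tasks arise. The first is to separate the system of $B$ with $y(t)=|B|+1$. The second is to compute $y_B(t)$ and a witness. If $G$ is a single block, only the first task arises, with $y=0$.

Rows are checked directly. The row of $t$ and nonnegativity require $y(t)\ge\eta_0:=(1-x(N[t]\cap B))^+$. Nothing more is needed if $B$ is balanced or, by Lemma 2.4, if $B$ is circular and $x(B)$ is an integer.

For any other circular block, find a cyclic order, which takes polynomial time [12]. Form the digraph $\mathcal D$ without its backward jumps. By Claims 1–3 of Theorem 2.5, a nonnegative point satisfying the rows lies in $Q(B,U_B)$ if and only if this digraph has no negative circuit, and every negative circuit gives a violated pattern inequality. The Bellman–Ford algorithm therefore solves the first task.

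If there is no negative circuit, compute a shortest path from the head to the tail of the jump of $t$. It determines the least value $\eta_1$ of $y(t)$ for which no circuit is negative, and $y_B(t)=\max\{\eta_0,\eta_1\}$. If $\eta_1>\eta_0$, the path and the jump give a pattern inequality that is violated for all $y(t)\in[\eta_0,\eta_1)$ and holds at $\eta_1$. This is a witness. Each $z_B$ lies in $[0,1]$ and is an integer combination of $1$ and the entries of $x$, so all numbers have polynomial size.

For a cactus, use the rank and odd patterns on each cycle $B$ with at least four nodes. The slack of (4.2) is
$$x(B)-\tfrac12+x(W)+\sum_{v\in F}\bigl(y(v)-\tfrac12\bigr).$$
Both tasks reduce to evaluating (4.1) and minimizing this expression over odd patterns, with $t\notin F$ or with $t\in F$. A dynamic program around $B$ does this in $O(|B|)$ operations. Its state records the parity of $|F|$ and the membership in $F$ of the first three and the latest three nodes. Since $\sum_B|B|=O(|V|)$, the bound follows. $\square$

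By [11], this yields a polynomial time cutting plane algorithm for the minimum weight dominating set problem on $\mathcal K$.

## 6. Final remarks

Conjecture 5.2 of [6] concerns graphs obtained from a cycle $C$ by attaching 5-cycles at some of its nodes. It asserts that every facet other than (1.1) and (1.2) comes from a constraint of $P_D(C)$ by the lifting procedure of [6, Theorem 2.2]. When a 5-cycle is attached at $u$, that procedure keeps the old coefficients and the right side. Each new node receives either $0$ or the least old coefficient on $N[u]$.

**Corollary 6.1.** *Conjecture 5.2 of [6] is false.*

**Proof.** Let $C$ be a 5-cycle, and attach one 5-cycle at each of its nodes. Then $U_C=C$, and $A_{U_C}$ is a 5-cycle. So $C$ with its rank pattern is an essential tree, and by Theorem 4.2
$$2x(C)+x(N[C]\setminus C)\ge4$$
defines a facet. The procedure would have to start from $2x(C)\ge4$, and could then produce only the coefficients $0$ and $2$. $\square$

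It is shown in [6] that facet coefficients on cacti are unbounded. Theorem 4.2 gives their exact growth in terms of degrees.

**Corollary 6.2.** *For a cactus, every facet not defined by (1.1) is defined by an integer inequality in which the coefficient of each node $v$ lies between $0$ and $1+\lfloor\deg(v)/2\rfloor$. The bound is attained for every positive even degree.*

**Proof.** Rank and odd patterns have $a_B(v)\le2$, and $v$ lies on at most $\lfloor\deg(v)/2\rfloor$ cycles. The bound now follows from (2.3).

For sharpness we use the 12-cycles of [6, Section 5]. Take $m$ of them sharing one node $v$. In each, choose the odd pattern with three 3-runs, one of them centered at $v$. This tree is essential. Its inequality has coefficient $m+1$ at $v$ and coefficient $1$ at the neighbors of $v$. $\square$
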